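# The Noise Threshold for Learning the Gate of a Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture-of-experts (MoE) can be learned in two stages: recover the experts, then freeze them and fit the softmax gate by gradient descent on the log-likelihood. The second stage is known to converge globally when the noise is below an unspecified level. This leaves open whether a gate can get stuck at all once the experts are correct.

We determine this level, up to constants, for $k$ linear experts at mutual distance $\Delta$ with Gaussian inputs. When the gating vectors are bounded by a sufficiently large constant, it is $\Theta(\Delta/k)$. Below it the gating loss is strongly convex. Above it strict spurious local minima appear, even for orthonormal experts that are orthogonal to the gate. The proof shows that the log-likelihood changes from a cross-entropy into a Brier score at this level, and that the Brier score of a well-specified softmax model has spurious minima under Gaussian inputs.

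## 1 Introduction

In a mixture-of-experts (Jacobs et al., 1991), a gate reads the input and chooses which expert produces the output. We consider $k$ linear experts:

$$
x\sim\mathcal N(0,I_d),\qquad \mathbb P[z=i\mid x]=q_i(x)=\frac{e^{w_i^{*\top}x}}{\sum_j e^{w_j^{*\top}x}},\qquad y=a_z^\top x+\xi. \tag{1}
$$

The noise $\xi\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, is independent of $(x,z)$, and $z$ is hidden.

Makkuva et al. (2020) proposed learning the experts and the gate with separate losses. Their first loss recovers the experts. Their second is the negative log-likelihood with the experts frozen,

$$
L_{\log}(W)=-\mathbb E\log\sum_{i=1}^k p_i(x)N_i,\qquad p(x)=\operatorname{softmax}(Wx),\quad N_i=\mathcal N(y\mid a_i^\top x,\sigma^2). \tag{2}
$$

It is minimized over $\Omega_R=\{W\in\mathbb R^{k\times d}: w_k=0,\ \|w_i\|\le R\}$. Their convergence theorem assumes $\sigma<\sigma_0$ for an unspecified $\sigma_0$.

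This assumption might appear to be an artifact of the proof. The familiar bad optima of mixture models involve misplaced components, and here all components are correct. The loss is also convex in the probabilities $p(x)$.

**Question 1.** *Can the gate get stuck when the experts are exactly right?*

If so, one would like to know whether adding experts makes the problem worse when each pair remains easy to distinguish.

**Question 2.** *How does the tolerable noise depend on the number of experts?*

We answer both questions.

- **The threshold.** For experts at mutual distance at least $\Delta$, the loss $L_{\log}$ is strongly convex when $\sigma\le c_R\Delta/k$. For $R$ above an absolute constant and large $k$, it can have strict spurious minima at $\sigma=C\Delta/k$. The examples satisfy all the structural assumptions of Makkuva et al. (2020).
- **The mechanism.** Above the threshold, $L_{\log}$ approaches an explicit multiple of the Brier score. We construct a spurious minimum of the Brier score and transfer it to $L_{\log}$.
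- **Few experts, and a remedy.** Two experts never trap the gate, while three can. If the true gate is orthogonal to linearly independent experts, a different loss is convex at every noise level.

**Related work.** The closest results are the small-noise theorems of Makkuva et al. (2019) for EM and Makkuva et al. (2020) for gradient descent. They also treat nonlinear activations, but their statements do not quantify $\sigma_0$ or show that it is finite. Jordan and Xu (1995) and Fruytier et al. (2025) study local convergence of EM for MoE. Candocia et al. (2026) prove global convergence of overparameterized joint training when the inputs form well-separated clusters. The bad optima that Jin et al. (2016) found for Gaussian mixtures have incorrect component means.

For a sigmoid unit with square loss, Auer et al. (1995) constructed many local minima on specially chosen data. Mei et al. (2018) showed that the well-specified binary problem has none. Hui and Belkin (2021) observed empirically that a softmax impedes training with square loss. We know of no earlier spurious minimum for well-specified softmax regression with Gaussian inputs. Symmetric spurious minima of ReLU networks were studied by Safran and Shamir (2018) and Arjevani and Field (2020), and we use a symmetry reduction in the same spirit.

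**Notation.** A bar denotes an average over experts, as in $\overline{PQ}=\frac1k\sum_iP_iQ_i$. We put $P=kp$ and $Q=kq$. For $V\in\mathbb R^{k\times d}$ with rows $v_i$, let $u_i=v_i^\top x$ and

$$
\|V\|_c^2=\frac1k\sum_i\|v_i-\bar v\|^2=\frac1{2k^2}\sum_{i,j}\|v_i-v_j\|^2 .
$$

The second derivative of $F$ in direction $V$ is $\nabla^2F[V]$. Our losses are defined on all of $\mathbb R^{k\times d}$ and do not change when one vector is added to every row. For distinct experts, $W^*$ is the unique global minimizer of $L_{\log}$ in $\Omega_R$, because Gaussian densities with distinct means are linearly independent. Any other local minimum is called *spurious*.

**Overview.** Section 2 relates the likelihood to the Brier score. Section 3 states the landscape results, and Section 4 discusses their scope. The appendices contain the proofs.

## 2 The gating likelihood as a Brier score

Let $\gamma_i=p_iN_i/\sum_jp_jN_j$ be the posterior probability of expert $i$ under $W$. Differentiating (2) twice gives the missing-information identity (Louis, 1982):

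$$
\nabla^2L_{\log}[V]=\mathbb E\operatorname{Var}_p(u)-\mathbb E\operatorname{Var}_\gamma(u)
=\frac12\sum_{i\ne j}\mathbb E\big[(p_ip_j-\gamma_i\gamma_j)(u_i-u_j)^2\big]. \tag{3}
$$

The term $\mathbb E\operatorname{Var}_p(u)$ is the Hessian of the cross-entropy with $z$ observed. For orthonormal experts, on the order of $k\sigma$ wrong experts predict a value within $\sigma$ of a typical $y$. When this number is large, the two terms in (3) almost cancel. We show that what remains is governed by the Brier score

$$
B(W)=\frac k2\,\mathbb E\|p(x)-q(x)\|^2=\frac12\,\mathbb E\,\overline{(P-Q)^2}.
$$

**Theorem 1 (From likelihood to Brier score).** *Let the experts be orthonormal. Let the rows of $W$ and $W^*$ be orthogonal to the experts and have norm at most $R$. Suppose that $k\sigma^2\le1$ and that $\tau=k\sigma$ exceeds an absolute constant. Put*

$$
\ell=\sqrt{2\log\tau},\qquad \epsilon=\frac{\ell}{\sqrt\pi\,\tau}.
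$$

*(a) We have $|L_{\log}(W)-L_{\log}(W^*)-\epsilon B(W)|\le C_R\,\epsilon/\ell^2$.*

*(b) Let $\mu>0$, and suppose $\nabla^2B(W)[V]\ge\mu\|V\|_c^2$ for all $V\in\mathbb R^{k\times d}$. If $\tau\ge\tau_0(R,\mu)$, then*

$$
\nabla^2L_{\log}(W)[V]\ge\tfrac14\mu\epsilon\|V\|_c^2\quad\text{for all }V\in\mathbb R^{k\times d}.
$$

Part (b) includes directions that turn the gate towards the experts. It therefore yields local minima of the full problem.

## 3 Optimization landscape of the gating loss

### 3.1 Below the threshold: convexity

**Theorem 2 (Strong convexity).** *Let $W^*\in\Omega_R$, and let $\|a_i-a_j\|\ge\Delta$ for $i\ne j$. If*

$$
\sigma\le\frac{c_R\Delta}{k},\qquad c_R=\frac{e^{-25R^2/2}}{2\pi(1+9R^2)},
$$

*then $\nabla^2L_{\log}(W)[V]\ge\pi^{-1}e^{-8R^2}\|V\|_c^2$ for all $W\in\Omega_R$ and all $V$. Each step of projected gradient descent with unit step size multiplies $\|W-W^*\|_F$ by at most $1-e^{-8R^2}/(\pi k^2)$.*

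This theorem needs neither orthogonality nor linear independence.

### 3.2 Above the threshold: spurious minima

**Theorem 3 (Spurious minima with correct experts).** *There are absolute constants $R_0$ and $C_0$ with the following property. Suppose $0<\Delta\le\sqrt2$, $d\ge2k$, and*

$$
\frac{C_0\Delta}{k}\le\sigma\le\frac{\Delta}{\sqrt{2k}}.
$$

*Then there are linearly independent unit experts with all pairwise distances equal to $\Delta$, and a gate $W^*\in\Omega_{R_0}$ orthogonal to them, for which $L_{\log}$ has a spurious local minimum $\widetilde W$ in the interior of $\Omega_{R_0}$. The Hessian at $\widetilde W$ is positive definite on $\{V:v_k=0\}$, and $\|\widetilde W-W^*\|_c\ge1$. For $\Delta=\sqrt2$ the experts are orthonormal.*

Gradient descent with step size at most $1$ therefore converges to $\widetilde W$ from an open set of initializations.

Let $\sigma_0(k,\Delta,R)$ be the largest level below which no instance with $\Delta$-separated unit experts has a spurious minimum in $\Omega_R$. For $R\ge R_0$, $k\ge2C_0^2$ and $\Delta\le\sqrt2$, Theorems 2 and 3 give

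$$
c_R\frac{\Delta}{k}\ \le\ \sigma_0(k,\Delta,R)\ \le\ C_0\frac{\Delta}{k}.
$$

In particular, however small the noise is, $O(1/\sigma)$ orthonormal experts can trap the gate.

**The construction.** Split the experts into two groups $I_+,I_-$ of size $n_1=\lfloor k/4\rfloor$ and a background $I_0$ of size $n_0=k-2n_1$. Take orthonormal vectors $f_0$ and $(f_j)_{j\in I_0}$ orthogonal to the experts, and let $f_{\rm av}=n_0^{-1}\sum_{j\in I_0}f_j$. Define $W(w,\rho)$ to have rows

$$
w_i=\pm w f_0\quad(i\in I_\pm),\qquad w_j=\rho(f_j-f_{\rm av})\quad(j\in I_0). \tag{4}
$$

The true gate is $W^*=W(-1,r)$ for a large constant $r$. The spurious minimum lies near $W(1,r)$, where the two groups are exchanged.

**Lemma 1 (A trap for the Brier score).** *There are absolute constants $r\ge 2$ and $\mu,\delta,k_0>0$, and a fixed solid ellipse $K\subset[0.9,1.1]\times[r-1,r+1]$ with center $o$, such that for all $k\ge k_0$:*

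1. *$B(W(w,\rho))\ge B(W(o))+\delta$ for all $(w,\rho)\in\partial K$;*
2. *$\nabla^2B(W(w,\rho))[V]\ge\mu\|V\|_c^2$ for all $(w,\rho)\in K$ and all $V\in\mathbb R^{k\times d}$.*

**Intuition behind the construction.** The background probabilities have large second moments, so the Brier score heavily penalizes any error in the softmax normalizer. The two groups enter the normalizer only through $\cosh(wf_0^\top x)$. This term is correct at both $w=1$ and $w=-1$ and wrong in between, which creates a barrier. Part 2 shows that no infinitesimal rearrangement, such as splitting a group, avoids the barrier.

### 3.3 Few experts

**Theorem 4 (Two experts versus three).**

*(a) Let $k=2$ and $a_1\ne a_2$. At every noise level, $\langle\nabla L_{\log}(W),W-W^*\rangle>0$ for all $W\in\Omega_R\setminus\{W^*\}$. Hence there are no spurious minima.*

*(b) Let $k\ge3$, $d\ge2k$ and $R>0$. There is $\delta_0(k,R)>0$ with the following property. Whenever $\sigma\le1$ and $0<\Delta\le\delta_0\sigma$, some instance with linearly independent, $\Delta$-separated unit experts and a gate orthogonal to them has at least $(k-1)!$ local minima in $\Omega_R$.*

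Part (b) uses nearly identical experts. It shows that a noise assumption is necessary for every $R$, including the normalization $R=1$ of Makkuva et al. (2020).

### 3.4 A convex loss for the gate: $L_{\rm cvx}$

Suppose the experts are linearly independent and orthogonal to the rows of $W^*\in\Omega_R$. Let $b_1,\dots,b_k$ be the dual basis in their span, and let $\Pi$ be the projection onto its orthogonal complement. Define

$$
L_{\rm cvx}(W)=\mathbb E\log\sum_je^{w_j^\top x}-\sum_i(w_i-\bar w)^\top m_i,\qquad m_i=\mathbb E\big[y\,(b_i^\top x)\,\Pi x\big].
$$

The first term involves no data. The second applies the idea of unbiased label correction (Natarajan et al., 2013; Patrini et al., 2016).

**Theorem 5 (Convexity at every noise level).** *For every $\sigma$, $L_{\rm cvx}$ is convex and $W^*$ is its unique minimizer in $\Omega_R$. If the $m_i$ are replaced by averages over $n$ independent samples, the minimizer $\widehat W$ over $\Omega_R$ satisfies*

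$$
\mathbb E\|\widehat W-W^*\|_c^2\le\pi^2e^{16R^2}(3+\sigma^2)\,\frac{kd}{n}\sum_i\|b_i\|^2 .
$$

The instances of Theorem 3 are thus easy to learn with a different loss.

## 4 Discussion

Correct experts guarantee a benign gating likelihood only while their number is $O(\Delta/\sigma)$.

Our results concern linear experts, and the landscape statements concern the population loss. The constants $R_0$ and $C_0$ from our proof are not optimized, and $C_0$ is very large. We do not know whether orthonormal experts admit spurious minima when $R=1$, or when $\sigma>k^{-1/2}$. We also do not estimate the probability that a random initialization reaches a spurious minimum.

## References

- Y. Arjevani and M. Field (2020). Analytic characterization of the Hessian in shallow ReLU models: a tale of symmetry. *NeurIPS*.
- P. Auer, M. Herbster and M. Warmuth (1995). Exponentially many local minima for single neurons. *NIPS*.
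- A. Candocia, A. Varma and M. Davenport (2026). Provably learning mixtures of linear experts. arXiv:2611.05184.
- Q. Fruytier, A. Mokhtari and S. Sanghavi (2025). Learning mixtures of experts with EM: a mirror descent perspective. arXiv:2411.06056.
- L. Hui and M. Belkin (2021). Evaluation of neural architectures trained with square loss vs cross-entropy in classification tasks. *ICLR*.
- R. Jacobs, M. Jordan, S. Nowlan and G. Hinton (1991). Adaptive mixtures of local experts. *Neural Computation*.
- C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright and M. Jordan (2016). Local maxima in the likelihood of Gaussian mixture models. *NIPS*.
- M. Jordan and L. Xu (1995). Convergence results for the EM approach to mixtures of experts architectures. *Neural Networks*.
- T. Louis (1982). Finding the observed information matrix when using the EM algorithm. *JRSS B*.
- A. V. Makkuva, S. Oh, S. Kannan and P. Viswanath (2019). Breaking the gridlock in mixture-of-experts. *ICML*.
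- A. V. Makkuva, S. Kannan, S. Oh and P. Viswanath (2020). Learning in gated neural networks. *AISTATS*.
- S. Mei, Y. Bai and A. Montanari (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics*.
- N. Natarajan, I. Dhillon, P. Ravikumar and A. Tewari (2013). Learning with noisy labels. *NIPS*.
- R. Palais (1979). The principle of symmetric criticality. *Comm. Math. Phys.*
- G. Patrini, F. Nielsen, R. Nock and M. Carioni (2016). Loss factorization, weakly supervised learning and label noise robustness. *ICML*.
- H. Rosenthal (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*
- I. Safran and O. Shamir (2018). Spurious local minima are common in two-layer ReLU neural networks. *ICML*.

## A Proofs of Section 2

### A.1 The Hessian of the Brier score

Put $\hat u=\overline{Pu}$ and $\lambda=\overline{P(P-Q)}$, and define

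$$
\omega_i=P_i(2P_i-Q_i-\lambda),\qquad \psi_{ij}=2P_i+2P_j-Q_i-Q_j+2\overline{PQ}-3\overline{P^2}.
$$

In direction $V$, the first two derivatives of $P_i$ are $P_i(u_i-\hat u)$ and $P_i((u_i-\hat u)^2-\operatorname{Var}_pu)$. Hence

$$
\nabla^2B[V]=\mathbb E\,\overline{\omega(u-\hat u)^2}=\frac1{2k^2}\sum_{i\ne j}\mathbb E\big[P_iP_j\psi_{ij}(u_i-u_j)^2\big]. \tag{5}
$$

The second equality uses $\sum_jp_j(u_i-u_j)^2=(u_i-\hat u)^2+\operatorname{Var}_pu$.

### A.2 Preliminary estimates

In the rest of Appendix A, implicit constants depend only on $R$. Rotate so that $a_i=e_i$, and write $x=(s,\zeta)$ with $s\in\mathbb R^k$. Then $P$ and $Q$ depend only on $\zeta$. The assumption $k\sigma^2\le1$ gives

$$
\sigma\le k^{-1/2}\le\tau^{-1}=\sqrt\pi\,\epsilon/\ell. \tag{6}
$$

Jensen's inequality gives $P_i\le e^{(w_i-\bar w)^\top x}$, and $P_i^{-1}=\frac1k\sum_je^{(w_j-w_i)^\top x}$. So each moment of $P_i$, $P_i^{-1}$ and $Q_i$ is bounded in terms of $R$ and its order. This property is preserved by products of boundedly many factors and by convex combinations. We write $O_*(a)$ for a quantity bounded in absolute value by $a\Lambda(\zeta)$, where $\Lambda$ has this property and does not depend on $y$.

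Let $\nu$ be the density of $\mathcal N(0,1+\sigma^2)$. For fixed $(y,\zeta)$, let $\mathbb E_s$ denote expectation over $s\sim\mathcal N(0,I_k)$, and put

$$
X_l=\frac{N_l}{\nu(y)},\qquad h=\frac1{\sqrt{2\pi}\,\tau\,\nu(y)}.
$$

The $X_l$ are i.i.d. with mean $1$, and $0<X_l\le kh$. In particular $kh\ge1$. Define

$$
(\kappa(y),\mathcal E(y))=\begin{cases}(\operatorname{Var}_s(X_1)/k,\ h^{3/2}),&|y|\le\ell,\\ (0,\ 1),&|y|>\ell.\end{cases}
$$

For $|y|\le\ell$ we have $\kappa\le h\le2e^{(y^2-\ell^2)/2}\le2$. The identity $\mathbb E_sN_1^2=\mathcal N(y\mid0,1+\sigma^2/2)/(2\sqrt\pi\sigma)$ and (6) give $\nu\kappa=(1+O(1/\tau))/(2\sqrt\pi\tau)$ on this interval. Therefore

$$
\int\nu\kappa\,dy=\epsilon\,(1+O(1/\tau)),\qquad \int y^2\nu\kappa\,dy=\frac{\epsilon\ell^2}3\,(1+O(1/\tau)). \tag{7}
$$

On the same interval, $\nu\mathcal E\le\tau^{-1}e^{-\ell(\ell-|y|)/4}$. Outside it we use the Gaussian tail bound and $\nu(\ell)=O(1/\tau)$. Together these give

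$$
\int(1+|y|)^m\nu\,\mathcal E\,dy=O(\ell^{m-1}/\tau)=O(\epsilon\ell^{m-2}),\qquad m=0,1,2. \tag{8}
$$

Put

$$
S=\sum_lp_lX_l=1+U,\qquad S^*=\sum_lq_lX_l=1+U^*,\qquad G=S^*/S^2.
$$

The density of $y$ given $x$ is $\nu S^*$, and $\gamma_i=p_iX_i/S$.

For $i\ne j$, define $\mathbb E_{ij}[F]=\mathbb E_s[X_iX_jF]$. This is a product probability measure. Under it, $s_i$ and $s_j$ have law $\mathcal N\big(\frac y{1+\sigma^2},\frac{\sigma^2}{1+\sigma^2}\big)$, and the other coordinates remain standard.

Rosenthal's inequality (1970) states that for independent centered $Z_l$ and $m\ge2$,

$$
\mathbb E\Big|\sum Z_l\Big|^m\le C_m\Big[\Big(\sum\mathbb EZ_l^2\Big)^{m/2}+\sum\mathbb E|Z_l|^m\Big].
$$

The term $p_l(X_l-1)$ is bounded by $P_lh$, and under $\mathbb E_s$ its variance is at most $P_l^2h/k$. Under $\mathbb E_{ij}$ we bound the terms $l=i,j$ directly. For $|y|\le\ell$ we obtain, under either measure,

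$$
\|U\|_{12}+\|U^*\|_{12}=O_*(\sqrt h). \tag{9}
$$

**Lemma 2.** *For every $y$, $\mathbb E_{ij}G^2=O_*(1)$.*

*Proof.* Cauchy–Schwarz gives $S^{*2}\le S\sum_l(q_l^2/p_l)X_l$, so

$$
\mathbb E_{ij}G^2\le\frac1k\sum_l\frac{Q_l^2}{P_l}\,\mathbb E_s\frac{X_iX_jX_l}{S^3}.
$$

At least $k/2$ indices $m$ satisfy $P_m^{-1}\le2\overline{P^{-1}}$. Let $J$ consist of these indices together with $i,j,l$, and put $T=\sum_{m\in J}X_m$. Then

$$
\frac1S\le\frac kT\Big(2\overline{P^{-1}}+P_i^{-1}+P_j^{-1}+P_l^{-1}\Big).
$$

Expand $T^3/T^3=1$ and use exchangeability of $(X_m)_{m\in J}$. This shows that $\mathbb E_s[X_iX_jX_l/T^3]$ is $O(k^{-3})$ for $l\notin\{i,j\}$, and $O(k^{-2})$ for the two remaining values of $l$. Summing over $l$ proves the lemma. ∎

**Lemma 3.** *Let $b\in\mathbb R^k$ satisfy $b_i=b_j=0$. For every $y$,*

$$
\mathbb E_{ij}[1-G]=\kappa\psi_{ij}+O_*(\mathcal E), \tag{10}
$$

$$
\mathbb E_{ij}\big[G((b^\top s)^2-\|b\|^2)\big]=O_*\Big(\mathcal E+\frac{1+y^2}k\Big)\|b\|^2, \tag{11}
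$$

$$
\mathbb E_{ij}\big[G\,s_i\,b^\top s\big]=O_*\Big((1+|y|)\mathcal E+\frac{1+y^2}{\sqrt k}\Big)\|b\|. \tag{12}
$$

*Proof.* For $|y|>\ell$, apply Cauchy–Schwarz and Lemma 2. For $|y|\le\ell$, let $G_2=1+U^*-2U+3U^2-2UU^*$. Then

$$
|G-G_2|\le C(|U|+|U^*|)^3(1+G).
$$

This follows from Taylor's theorem if $|U|+|U^*|\le\frac12$, and from $|G-G_2|\le G+|G_2|$ otherwise. By Hölder's inequality, (9) and Lemma 2, replacing $G$ by $G_2$ costs only the stated terms involving $\mathcal E$.

We have

$$
\mathbb E_{ij}U=\kappa(P_i+P_j),\qquad \mathbb E_{ij}U^*=\kappa(Q_i+Q_j),
$$

$$
\mathbb E_{ij}U^2=\kappa\overline{P^2}+O_*(h^2),\qquad \mathbb E_{ij}UU^*=\kappa\overline{PQ}+O_*(h^2),
$$

where we used $\kappa/k\le h^2$. This proves (10).

For the other two bounds, condition on $s_i,s_j$. Let $U_0$ and $U_0^*$ be the sums of $p_l(X_l-1)$ and $q_l(X_l-1)$ over $l\ne i,j$. Then $G_2$ is a linear combination of $1,U_0,U_0^*,U_0^2,U_0U_0^*$ with coefficients $O_*(1)$. For $H_1=s_l$ and $H_2=s_l^2-1$,

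$$
|\mathbb E_s(X_l-1)H_m|\le C(1+|y|)^m,\qquad |\mathbb E_s(X_l-1)^2H_m|\le Ckh(1+|y|)^m .
$$

By independence, for distinct $l,l'\notin\{i,j\}$, the conditional expectations of $G_2s_l$, $G_2(s_l^2-1)$ and $G_2s_ls_{l'}$ are respectively

$$
O_*\Big(\frac{1+|y|}k\Big),\qquad O_*\Big(\frac{1+y^2}k\Big),\qquad O_*\Big(\frac{1+y^2}{k^2}\Big).
$$

Now sum over $l,l'$, using $\|b\|_1\le\sqrt k\|b\|$ and $\mathbb E_{ij}|s_i|\le1+|y|$. ∎

### A.3 Proof of Theorem 1

**Part (a).** Put $\Psi=S^*\log(S^*/S)-S^*+S$. Then

$$
L_{\log}(W)-L_{\log}(W^*)=\mathbb E_\zeta\int\nu\,\mathbb E_s\Psi\,dy,
$$

and

$$
0\le\Psi\le\frac{(S^*-S)^2}S\le\sum_l\frac{(q_l-p_l)^2}{p_l}X_l.
$$

Thus $\mathbb E_s\Psi=O_*(1)$ for every $y$, and $\mathbb E_s\Psi^2=O_*(1)$ for $|y|\le\ell$. As in Lemma 3,

$$
\big|\Psi-\tfrac12(U-U^*)^2\big|\le C(|U|+|U^*|)^3(1+\Psi).
$$

By (9), $\mathbb E_s\Psi=\frac12\kappa\,\overline{(P-Q)^2}+O_*(\mathcal E)$ for every $y$. Integrating with (7) and (8) proves (a).

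**Part (b).** By (3),

$$
\nabla^2L_{\log}[V]=\frac1{2k^2}\sum_{i\ne j}\mathbb E_\zeta\big[P_iP_j\,\mathcal H_{ij}(v_i-v_j)\big],
$$

$$
\mathcal H_{ij}(v)=\mathbb E_s(v^\top x)^2-\int\nu\,\mathbb E_{ij}\big[G(v^\top x)^2\big]dy.
$$

Write $v^\top x=\alpha_1s_i+\alpha_2s_j+b^\top s+c^\top\zeta$ with $b_i=b_j=0$, and put $v'=(b,c)$. Under $\int\nu\,\mathbb E_{ij}\,dy$, the variables $s_i,s_j$ are standard Gaussian with covariance $1/(1+\sigma^2)$. Hence

$$
\mathcal H_{ij}(v)=-\frac{2\alpha_1\alpha_2}{1+\sigma^2}+\int\nu\,\mathbb E_{ij}\big[(1-G)(v^\top x)^2\big]dy.
$$

We expand the square and treat its terms as follows.

- Cross terms between $c^\top\zeta$ and $s$ vanish by the symmetry $(s,y)\mapsto(-s,-y)$.
- The terms $(c^\top\zeta)^2$ and $(b^\top s)^2$ are handled by (10) and (11).
- Cross terms between $b^\top s$ and $s_i$ or $s_j$ are handled by (12).
- The term $(\alpha_1s_i+\alpha_2s_j)^2$ may be replaced by $(\alpha_1+\alpha_2)^2y^2$ at cost $O_*(\sigma(1+y^2))\|\alpha\|^2$. This uses Lemma 2 and $\|s_i-y\|_4\le C\sigma(1+|y|)$ under $\mathbb E_{ij}$. Then (10) applies.

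Integrating with (6)–(8) gives

$$
\begin{aligned}
\mathbb E[P_iP_j\mathcal H_{ij}(v)]={}&\epsilon\,\mathbb E\big[P_iP_j\psi_{ij}(v'^\top x)^2\big]+\frac{\epsilon\ell^2}3\,\mathbb E[P_iP_j\psi_{ij}](\alpha_1+\alpha_2)^2\\
&-2\,\mathbb E[P_iP_j]\alpha_1\alpha_2+O(\epsilon/\ell)\|v\|^2+O(\epsilon)\|\alpha\|^2.
\end{aligned} \tag{13}
$$

Shift the rows of $V$ so that $\bar v=0$, which makes $\|V\|_F^2=k\|V\|_c^2$. Let $\theta_i=V_{ii}$, and let $V^\circ$ be $V$ with these $k$ entries set to zero. For $v=v_i-v_j$, the pair $\alpha$ is within $|V_{ij}|+|V_{ji}|$ of $(\theta_i,-\theta_j)$. The vector $v'$ is within the same distance of $v_i^\circ-v_j^\circ$.

All coefficients in (13) are $O(1)$. Making these two replacements therefore changes the Hessian by at most

$$
\frac C{k^2}\sum_{i\ne j}(|V_{ij}|+|V_{ji}|)(\|v_i\|+\|v_j\|)\le\frac{C'}{\sqrt k}\|V\|_c^2=O(\epsilon/\ell)\|V\|_c^2.
$$

Summing (13) and using (5), we obtain

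$$
\nabla^2L_{\log}[V]=\epsilon\nabla^2B[V^\circ]+\frac{\epsilon\ell^2}3\nabla^2B[\theta e_1^\top]+\mathbb E\big(\overline{P\theta}\big)^2+O(\epsilon)\overline{\theta^2}+O(\epsilon/\ell)\|V\|_c^2. \tag{14}
$$

By hypothesis, $\nabla^2B[\theta e_1^\top]\ge\mu\,\overline{(\theta-\bar\theta)^2}$. The identity $\bar\theta=\overline{P\theta}-\overline{P(\theta-\bar\theta)}$ gives

$$
\overline{\theta^2}\le C\Big(\overline{(\theta-\bar\theta)^2}+\mathbb E\big(\overline{P\theta}\big)^2\Big).
$$

So the second and third terms of (14) sum to at least $c\min(\mu\epsilon\ell^2,1)\,\overline{\theta^2}$. For large $\tau$, adding the fourth term leaves at least $\mu\epsilon\,\overline{\theta^2}$.

The first term is at least $\mu\epsilon\|V^\circ\|_c^2$, and $\|V\|_c^2\le2\|V^\circ\|_c^2+2\overline{\theta^2}$. Thus (14) is at least $\epsilon(\mu/2-C/\ell)\|V\|_c^2$, which proves (b). ∎

## B Proofs of Section 3.1

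### B.1 Proof of Theorem 2

Since $1/(p_ip_j)=\sum_{l,l'}e^{(w_l+w_{l'}-w_i-w_j)^\top x}$, its expectation is at most $k^2e^{8R^2}$. Cauchy–Schwarz gives

$$
\mathbb E[p_ip_j(u_i-u_j)^2]\ge\frac{(\mathbb E|u_i-u_j|)^2}{k^2e^{8R^2}}.
$$

Summing over pairs,

$$
\mathbb E\operatorname{Var}_p(u)\ge\frac2\pi e^{-8R^2}\|V\|_c^2. \tag{15}
$$

For the other term of (3), use $\operatorname{Var}_\gamma(u)\le\sum_j\gamma_j(u_j-u_z)^2$. For $i\ne j$,

$$
\gamma_j\le\frac12\sqrt{\frac{p_jN_j}{p_iN_i}},\qquad \int\sqrt{N_iN_j}\,dy=e^{-((a_i-a_j)^\top x)^2/8\sigma^2},\qquad q_i\le\frac1ke^{(w_i^*-\bar w^*)^\top x}.
$$

Put $g_{ij}=w_i^*-\bar w^*+(w_j-w_i)/2$, so that $\|g_{ij}\|\le3R$. Then

$$
\mathbb E\operatorname{Var}_\gamma(u)\le\frac1{2k}\sum_{i\ne j}\mathbb E\Big[e^{g_{ij}^\top x}\,e^{-((a_i-a_j)^\top x)^2/8\sigma^2}(u_i-u_j)^2\Big].
$$

The middle factor turns the law of $x$ into a multiple of a centered Gaussian with covariance $\preceq I$. The multiple is $(1+\|a_i-a_j\|^2/4\sigma^2)^{-1/2}\le2\sigma/\Delta$. Each expectation is therefore at most $\frac{2\sigma}\Delta e^{9R^2/2}(1+9R^2)\|v_i-v_j\|^2$, and

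$$
\mathbb E\operatorname{Var}_\gamma(u)\le\frac{2k\sigma}\Delta e^{9R^2/2}(1+9R^2)\|V\|_c^2\le\frac1\pi e^{-8R^2}\|V\|_c^2.
$$

Together with (15), this proves the Hessian bound.

Identity (3) also gives $\nabla^2L_{\log}[V]\le\|V\|_F^2$. If $v_k=0$, then $\|V\|_c^2\ge\|V\|_F^2/k^2$. The contraction claim follows because $\nabla L_{\log}(W^*)=0$ and projection onto $\Omega_R$ is nonexpansive. ∎

## C Proofs of Section 3.2

### C.1 Proof of Theorem 3

**Reduction to orthonormal experts.** Let $a_0$ be a unit vector orthogonal to the experts and the true gate, and let $0<c\le1$. Consider the substitution

$$
(a_i,\sigma)\longmapsto\big(\sqrt{1-c^2}\,a_0+ca_i,\ c\sigma\big). \tag{16}
$$

It replaces $y$ by $\sqrt{1-c^2}\,a_0^\top x+cy$, so it changes $L_{\log}$ only by an additive constant. It preserves unit norms and linear independence, and multiplies distances by $c$. Taking $c=\Delta/\sqrt2$, it suffices to treat orthonormal experts with $\sqrt2C_0\le k\sigma\le\sqrt k$.

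Use the gate (4). Both $k$ and $\tau=k\sigma$ are large when $C_0$ is large. The construction needs $k+n_0+2\le2k$ dimensions, including $a_0$.

**A minimum on the plane.** Apply Theorem 1 with $R=r+1$. By part (a) and Lemma 1, the values of $L_{\log}(W(w,\rho))$ on $\partial K$ exceed its value at $o$. So it has a minimizer in the interior of $K$. Let $\widetilde W$ be the corresponding matrix.

**Criticality in the full space.** We use symmetric criticality (Palais, 1979). The following orthogonal transformations of $W$ preserve $L_{\log}$.

1. Negate the components of all rows orthogonal to $F=\operatorname{span}\{f_0,\ f_j-f_{\rm av}:j\in I_0\}$. This corresponds to negating those components of $x$, together with $y$.
2. Permute the indices within $I_+$, $I_-$ or $I_0$, and permute the directions $a_i$ and $f_j$ accordingly.
3. Exchange $I_+$ and $I_-$, permute the directions $a_i$ accordingly, and negate $f_0$.

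Suppose a matrix is fixed by all these transformations. By the first, its rows lie in $F$. A row indexed by $I_\pm$ is invariant under all permutations of the $f_j$, so it is a multiple of $f_0$. A row $j\in I_0$ has no $f_0$ component and is invariant under permutations fixing $j$, so it is a multiple of $f_j-f_{\rm av}$. The multiples agree within each class and are opposite on $I_+$ and $I_-$.

The common fixed space is therefore exactly the plane (4). The gradient at a fixed matrix is itself fixed, so $\nabla L_{\log}(\widetilde W)$ lies in this plane. It is also orthogonal to the plane, and hence is zero.

**Conclusion.** By Lemma 1 and Theorem 1(b), $\nabla^2L_{\log}(\widetilde W)[V]\ge\frac14\mu\epsilon\|V\|_c^2$. The rows of $\widetilde W-W^*$ sum to zero, so

$$
\|\widetilde W-W^*\|_c^2\ge(2n_1/k)(1.9)^2\ge1.
$$

In each of $\widetilde W$ and $W^*$, subtract the last row from all rows. Both matrices then lie in the interior of $\Omega_{R_0}$ with $R_0=2r+3$. ∎

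The same symmetries preserve $B$, so Lemma 1 also gives a strict spurious minimum of the Brier score.

### C.2 Proof of Lemma 1

We first let $k\to\infty$ with $r$ fixed, and then analyze the limit for large $r$. Write $t=f_0^\top x$ and $\zeta_j=f_j^\top x$.

**Step 1: the limit $k\to\infty$.** Put

$$
Y_j=e^{\rho\zeta_j-\rho^2/2},\qquad \eta_\rho=e^{-\rho^2/2},\qquad D=\frac1{1+\eta_\rho\cosh(wt)}.
$$

A star denotes the same quantity at $(w,\rho)=(-1,r)$, and $\eta=e^{-r^2/2}$.

Since $\|f_{\rm av}\|\to0$, the law of large numbers gives $\frac1k\sum_le^{w_l^\top x}\to1/(2\eta_\rho D)$. Thus $P$ and $\lambda$ have the limiting forms

$$
P_j=2Y_jD\quad(j\in I_0),\qquad P_\pm=2\eta_\rho e^{\pm wt}D\quad(\text{on }I_\pm),
$$

$$
\lambda=\tfrac12\mathbb E[P_j(P_j-Q_j)\mid t]+\tfrac14\sum_\pm P_\pm(P_\pm-Q_\pm),
$$

where $Q=P^*$. All moments are bounded, so the errors tend to zero in every $L^m$. This holds uniformly in the index and for $(w,\rho)$ in compact sets. In particular, $B$ converges uniformly on compact sets to

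$$
B_\infty=\tfrac14\mathbb E(P_j-Q_j)^2+\tfrac14\mathbb E(P_+-Q_+)^2. \tag{17}
$$

For the Hessian, shift the rows of $V$ so that $\sum_{j\in I_0}v_j=0$. Put

$$
M_0^2=\frac1{n_0}\sum_{j\in I_0}\|v_j\|^2,\qquad M_1^2=\frac1{2n_1}\sum_{i\in I_+\cup I_-}\|v_i\|^2,\qquad m_V=\frac1{n_0}\sum_{j\in I_0}v_j^\top f_j,
$$

and $M^2=M_0^2+M_1^2$. Then $\|V\|_c\le M$ and $|m_V|\le M_0$.

We have $\sum_{I_0}Y_ju_j=\sum_{I_0}(Y_j-1)u_j$. The $j$th term on the right has mean $\rho\,v_j^\top f_j$ and variance $O_r(\|v_j\|^2)$. Two distinct terms $j,l$ have covariance $\rho^2(v_j^\top f_l)(v_l^\top f_j)$. These covariances sum in absolute value to at most $\rho^2n_0M_0^2$.

Hence $n_0^{-1}\sum_{I_0}Y_ju_j$ is within $O_r(M_0/\sqrt{n_0})$ of $\rho m_V$ in $L^2$. Up to an $L^2$ error $o(1)M$, it follows that

$$
\hat u=D\Big(\rho m_V+\frac{\eta_\rho}{2n_1}\sum_\pm\sum_{i\in I_\pm}e^{\pm wt}u_i\Big). \tag{18}
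$$

Both the original $\hat u$ and this expression have $L^4$ norm $O_r(M)$. By Hölder's inequality and (5), uniformly in $V$,

$$
\nabla^2B[V]=\tfrac12(H_0+H_1)+o(1)M^2. \tag{19}
$$

Here $H_0$ and $H_1$ are the averages of $\mathbb E[\omega_i(u_i-\hat u)^2]$ over $I_0$ and over $I_+\cup I_-$, computed with the limiting forms. From now on, $P,Q,\lambda,\omega,\hat u$ denote those forms.

**Step 2: the barrier.** Write

$$
w=1+\eta^2\alpha,\qquad \rho=r+\eta^3\beta/r,\qquad \phi(t)=\beta-\alpha t\sinh t,
$$

with $|\alpha|,|\beta|\le3$. Constants below are absolute.

For a fixed $j\in I_0$, define the probability measure $\mathbb E'[F]=\eta^2\,\mathbb E[Y_j^{*2}F]$. It shifts the mean of $x$ to $2rf_j$, so $Z=\zeta_j-2r$ is standard under $\mathbb E'$. In pointwise expansions, $O(\eta^m)$ denotes a quantity bounded by $C\eta^me^{C(|t|+|Z|)}$, with $|Z|$ omitted for functions of $t$ alone.

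We have $\eta_\rho=\eta(1+O(\eta^3))$ and $D^*=1+O(\eta)$. Direct expansion gives

$$
\frac D{D^*}=1-\eta^3\alpha t\sinh t+O(\eta^4),\qquad \frac{Y_j}{Y_j^*}=1+\eta^3\beta\Big(1+\frac Zr\Big)+O(\eta^6).
$$

Consequently,

$$
Q_j=2Y_j^*(1+O(\eta)),\qquad \frac{P_j}{Q_j}=1+\eta^3\Big(\phi+\frac{\beta Z}r\Big)+O(\eta^4), \tag{20}
$$

$$
\tfrac12(P_+-Q_+)=2\eta D^*\sinh t+\eta^3\alpha te^t+O(\eta^4). \tag{21}
$$

Substitute these into (17), using $\mathbb E'$ for the first term and $\mathbb E[te^t\sinh t]=e^2$ for the second. We obtain

$$
B_\infty=4\eta^2\,\mathbb E(D^*\sinh t)^2+\eta^4\big(\Phi(\alpha,\beta)+O(r^{-2})\big),\qquad \Phi=\mathbb E\phi^2+4e^2\alpha. \tag{22}
$$

The first term does not depend on $(\alpha,\beta)$. We have $\mathbb E[t\sinh t]=\sqrt e$ and $\mathbb E[t^2\sinh^2t]=(5e^2-1)/2$. So $\Phi$ is a strictly convex quadratic, with minimizer

$$
\alpha_0=-\frac{4e^2}{5e^2-2e-1}\in(-1,0),\qquad \beta_0=\sqrt e\,\alpha_0.
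$$

Define $\Theta(t)=2e^{2t}-1-e^t\phi(t)$. At $(\alpha_0,\beta_0)$,

$$
\mathbb E\Theta=2e^2-1-|\alpha_0|(e^2-e)>9,\qquad \mathbb E[t^2\Theta]=10e^2-1-|\alpha_0|(7e^2-2e)>26.
$$

Fix a closed disc in $[-3,3]^2$, centered at $(\alpha_0,\beta_0)$, on which both expectations are at least $8$. On this disc,

$$
\mathbb E[\Theta(\pm t)(v^\top x)^2]\ge8\|v\|^2\quad\text{for all }v. \tag{23}
$$

Let $K$ be the image of the disc in the $(w,\rho)$ plane. By (22), for large $r$ the minimum of $B_\infty$ on $\partial K$ strictly exceeds its value at the center.

**Step 3: stability in every direction.** Equation (20) gives $\lambda=2\eta\phi+O(\eta^2)$. Since $\phi$ is even,

$$
\omega_i=4\eta^2\Theta(\pm t)+O(\eta^3)\qquad(i\in I_\pm). \tag{24}
$$

Equation (18) gives

$$
\|\hat u-\rho m_V\|_4\le C\eta rM,\qquad \|\hat u\|_4\le Cr(M_0+\eta M_1),\qquad \|u_i\|_4\le Cr\|v_i\|. \tag{25}
$$

These three bounds also hold when the mean of $x$ is shifted along some $f_j$, $j\in I_0$, by at most $2r$.

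For $i\in I_\pm$ and large $r$, (23) and (24) imply

$$
\begin{aligned}
\mathbb E[\omega_i(u_i-\hat u)^2]&\ge31\eta^2\|v_i\|^2-C\eta^2\big(\|v_i\|\,\|\hat u\|_4+\|\hat u\|_4^2\big)\\
&\ge30\eta^2\|v_i\|^2-C'\eta^2\|\hat u\|_4^2.
\end{aligned}
$$

Therefore

$$
H_1\ge30\eta^2M_1^2-C\eta^2r^2(M_0^2+\eta^2M_1^2). \tag{26}
$$

For $j\in I_0$, write $\omega_j=P_j^2+P_j(P_j-Q_j)-\lambda P_j$. The second term is $Y_j^{*2}O(\eta^3)$ and the third is $Y_jO(\eta)$. We use $\mathbb E'$ for the former. For the latter, the factor $Y_j$ shifts the mean of $x$ to $\rho f_j$. By (25), the combined contribution of these two terms to $H_0$ has absolute value at most

$$
C\eta r^2(M_0^2+\eta^2M_1^2).
$$

The term $P_j^2$ contributes the average of $\eta^{-2}\,\mathbb E'T_j^2$, where $T_j=(P_j/Y_j^*)(u_j-\hat u)$. By (20) and (25), $T_j$ is within $C\eta r(\|v_j\|+M)$ of $2(u_j-\rho m_V)$ in $L^2(\mathbb E')$. The latter variable has variance $4\|v_j\|^2$. Hence

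$$
\mathbb E'T_j^2\ge2\|v_j\|^2-C\eta^2r^2(\|v_j\|^2+M^2).
$$

Since $\mathbb E'T_j^2\ge0$, we may lower its coefficient from $\eta^{-2}$ to $\eta^{1/2}$ before applying this bound. This gives

$$
H_0\ge2\eta^{1/2}M_0^2-C\eta^{5/2}r^2M^2-C\eta r^2(M_0^2+\eta^2M_1^2). \tag{27}
$$

Add (26) and (27). Since $r^2\eta^{1/2}\to0$, for large $r$ we have, throughout $K$,

$$
H_0+H_1\ge(2\eta^{1/2}-C\eta r^2)M_0^2+(30\eta^2-C\eta^{5/2}r^2)M_1^2\ge4\eta^2M^2.
$$

Fix $r$ large enough for Steps 2 and 3 and for $K\subset[0.9,1.1]\times[r-1,r+1]$. For all large $k$, uniform convergence to (17) gives part 1. Equation (19) gives part 2 with $\mu=\eta^2$. ∎

## D Proofs of Sections 3.3 and 3.4

### D.1 Proof of Theorem 4

**Part (a).** We have $\nabla_{w_1}L_{\log}=\mathbb E[(p_1-\gamma_1)x]$ and

$$
\gamma_1-p_1=\frac{p_1p_2(N_1-N_2)}{p_1N_1+p_2N_2}.
$$

The true density of $y$ given $x$ is $p_1N_1+p_2N_2+(q_1-p_1)(N_1-N_2)$. Since $\int(N_1-N_2)\,dy=0$,

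$$
\mathbb E[p_1-\gamma_1\mid x]=(p_1-q_1)\,p_1p_2\int\frac{(N_1-N_2)^2}{p_1N_1+p_2N_2}\,dy.
$$

The integral is positive for almost every $x$. Strict monotonicity of the sigmoid gives $(p_1-q_1)(w_1-w_1^*)^\top x>0$ almost surely. This proves the inequality. It follows that $L_{\log}$ strictly decreases along the segment from any $W\ne W^*$ to $W^*$.

**Part (b).** By (16) with $c=\sigma$, it suffices to treat noise level $1$ and separation $\delta=\Delta/\sigma$. Take orthonormal vectors $e_0,\dots,e_k,f$. Together with $a_0$, these use $k+3\le2k$ dimensions. Set

$$
a_i=\sqrt{1-\delta^2/2}\;e_0+\frac\delta{\sqrt2}e_i,\qquad w_i^*=\frac{iR}kf\qquad(i<k),
$$

with $a_k=e_k$ and $w_k^*=0$. For small $\delta>0$, the experts are linearly independent unit vectors with separation $\delta$.

At $\delta=0$ the first $k-1$ experts coincide. The loss is then minimal exactly when $p_k=q_k$, that is, when

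$$
\sum_{i<k}e^{w_i^\top x}=\sum_{i<k}e^{w_i^{*\top}x}\quad\text{for all }x.
$$

By linear independence of exponentials, the minimizers are the $(k-1)!$ permutations of the first $k-1$ rows of $W^*$.

Surround them by disjoint closed balls in the interior of $\Omega_R$. At $\delta=0$, the loss on each boundary strictly exceeds its value at the center. The loss is jointly continuous in $(\delta,W)$ by dominated convergence, so this remains true for $\delta\le\delta_0(k,R)$. Each ball then contains a local minimum. ∎

### D.2 Proof of Theorem 5

The vector $(I-\Pi)x$ is independent of $(\Pi x,z)$. Therefore

$$
\mathbb E[y\,b_i^\top x\mid\Pi x,z]=b_i^\top a_z=\mathbf 1\{z=i\},\qquad \mathbb E[(y\,b_i^\top x)^2\mid\Pi x,z]\le(3+\sigma^2)\|b_i\|^2.
$$

It follows that $m_i=\mathbb E[q_i\Pi x]=\mathbb E[q_ix]$ and $\sum_im_i=0$. Hence $L_{\rm cvx}(W)=-\mathbb E\log p_z(x)$. This function is convex and is minimized at $W^*$. Its Hessian is $\mathbb E\operatorname{Var}_p(u)$, so (15) gives uniqueness.

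Let $\hat m_i$ be the sample averages, and put $V=\widehat W-W^*$. Strong convexity and the optimality of $\widehat W$ give

$$
\frac{e^{-8R^2}}\pi\|V\|_c^2\le\sum_i(v_i-\bar v)^\top(\hat m_i-m_i)\le\|V\|_c\Big(k\sum_i\|\hat m_i-m_i\|^2\Big)^{1/2}.
$$

The theorem follows from $\mathbb E\|\hat m_i-m_i\|^2\le(3+\sigma^2)\|b_i\|^2d/n$. ∎
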